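# UNIVERSALITY AND NON-COMPUTABILITY IN NEGATIVE DYNAMIC PROGRAMMING WITH INCOMPLETE STATE OBSERVATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sawaragi and Yoshikawa [17] studied Markovian decision processes (MDP's) with a hidden state, countably many states and signals, and a Borel set of actions. They reduced these to completely observed processes in the discounted, the positive bounded and the negative cases. The optimal return is a convex function of the initial distribution (compare [2]). The reduction does not say which convex functions occur, or whether they can be computed.

For processes with finitely many states, actions and signals, parts of the answer are known. With a finite horizon the optimal return is piecewise linear [18]. With discounting it can be approximated by truncating the horizon. Under complete observation, its possible dependence on the discount factor is characterized in [8].

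Madani, Hanks and Condon [9], building on [5], showed that no algorithm approximates the optimal return in the positive case. They also showed that exact comparison with a threshold is undecidable for discounted and for state-avoidance problems. The least cost of reaching a target almost surely can be approximated if the costs are strictly positive, but not if they have both signs [3]. These results do not decide approximability in the negative case of Strauch [19], where costs are non-negative and may vanish. The reduction of [5] and [9] makes the optimal return larger, by a fixed gap, when a given machine halts. No such reduction exists in the negative case, where the finite-horizon returns decrease to the optimal return.

This paper proves the following for the negative case.

(i) Every convex function from a finite-dimensional simplex into $[-\infty,0)$ is exactly the optimal return of a finite process with two actions and two signals, for initial distributions on a designated set of states (Theorem 4). Continuity is not required. The data are real numbers in general, and rational if the function is computable. Hence, on any finite set of initial states, every process of [17] has the optimal return of such a finite process, up to an additive constant (Theorem 5).

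(ii) For finite processes with rational data and a rational initial distribution, the optimal returns are exactly the numbers in $[-\infty,0]$ that are infima of computable sequences of rationals (Theorem 2). So a single finite process can have a non-computable optimal return.

(iii) For the same processes, no algorithm approximates the optimal return, even when it is known to lie in $[-1,0]$. Whether it is finite is a $\Sigma^0_2$-complete problem (Theorem 3).

As in [5], the decision maker writes out runs of a counter machine repeatedly, and these are checked by the equality test of Freivalds [6]; see [15] for an exposition. Two further things are needed. The decision maker must be forced to keep working forever, at a total price that is finite and known exactly (Sections 3 and 5). And a false run must be penalized exponentially in its length (Section 4).

We also borrow the storage of information in the digits of a real transition parameter [1], counters that can fall but not jump upward [10], the averaging automaton of [12], and proper scoring rules [16]. Theorem 2 is modelled on the characterization of entropies in [7].

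**2. Definitions and notation on MDP's.** As in [17], an MDP–II has countable sets $S$ of states and $M$ of signals, a Borel set $A$ of actions, a law of motion $q^s$, a measuring system $q^m$ and a return function $r^s$. The state $s_0$ has a known distribution $\varphi$. At stage $n$ a policy $\omega$ chooses $a_n$, possibly at random, from $\varphi$ and the past actions and signals. The return $r^s(s_n,a_n)$ is not observed. Then $s_{n+1}$ is drawn from $q^s(\cdot\mid s_n,a_n)$, and a signal is drawn from $q^m(\cdot\mid s_{n+1})$. The expected total return is $J(\omega)(\varphi)$.

Except in Theorem 5 we are in the *negative case*: $-\infty<r^s\le0$ and there is no discounting. We call $-r^s$ the *cost* and
$$C(\varphi)=-\sup_\omega J(\omega)(\varphi)\in[0,\infty]$$
the *minimal loss*. A process is *finite* if $S$, $A$ and $M$ are finite, and *binary* if in addition $A$ and $M$ have two elements each. It is *rational* if $q^s$, $q^m$ and $r^s$ take rational values.

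Let $\Phi_d$ be the simplex of probabilities on $\{1,\dots,d\}$. Write $\varphi\cdot x=\sum_i\varphi(i)x_i$, with $0\cdot\infty=0$. A function on $\Phi_d$ is *realized* if it is the minimal loss of a binary process for initial distributions on $d$ designated states. It is *rationally realized* if the process can be taken rational.

A number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. A real function on $\Phi_d$ is *computable* if an algorithm, given $n$, produces a polynomial with rational coefficients that is uniformly within $2^{-n}$ of it. A *dyadic* number is a rational whose denominator is a power of 2.

LEMMA 1. *The realized functions on $\Phi_d$ are closed under positive multiples, addition of a linear function with finite non-negative coefficients, finite sums and finite minima. The same holds for rationally realized functions, with rational multiples and coefficients.*

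PROOF. For a multiple, scale the costs. For the rest, replace the designated states by copies that are never re-entered, so that their signals can be assigned freely. Add $d$ new designated states and one initial stage, which leads from the new state $i$ to the old state $i$.

To add a linear function, charge its $i$th coefficient at this stage. For the minimum of two functions, let the action select the process to be entered. For their sum, let a fair coin select it, let the signal announce the outcome, and double all costs. In each case the first signal is made independent of $i$. □

**3. Words as actions.** Let $\Sigma$ be a finite alphabet. A *series* is a function of words of the form
$$f(w)=xT(w_1)\cdots T(w_\ell)y,\qquad w=w_1\cdots w_\ell,\quad \ell=|w|,\tag{1}$$
where the row vector $x$, the square matrices $T(a)$ and the column vector $y$ are non-negative. Equivalently, $f(w)$ is the total weight of the runs on $w$ of a finite automaton with non-negative weights.

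Sums and pointwise products of series are series, by direct sums and tensor products. Examples of series are the number of occurrences of a letter, a product of weights attached to the letters, and the indicator of a regular set.

A family $(P_w)$ of stochastic matrices on a finite set $Z$ is *readable* if $P_w=P'T(w_1)\cdots T(w_\ell)P''$ for finite stochastic matrices $P'$, $T(a)$, $P''$. The Markov chain with the matrices $T(a)$ is called its *reader*.

Let $\#\in\Sigma$, and let $W$ be a non-empty regular set of words in which $\#$ occurs at the end and nowhere else. Let $f_z$, $z\in Z$, be series that vanish off $W$. Represent each as in (1) with $x$ a probability vector. Fix a rational $\kappa\in(0,\frac12]$ for which all the matrices $\kappa T(a)$ in these representations are substochastic. Note that $\kappa$ depends only on the series.

LEMMA 2. *Let $Z^+\subset Z$, and let $(P_w)$ be readable with $P_w(z,Z^+)>0$ for all $z\in Z$, $w\in W$. Let $\mu^1,\dots,\mu^d$ be probabilities on $Z$ that give positive mass to $Z^+$. Put*
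$$c(z,w)=f_z(w)+1_{Z^+}(z)\,|w|\,\kappa^{-|w|}.\tag{2}$$
*For a sequence $w^1,w^2,\dots$ in $W$ put $\mu_0=\sum_i\varphi(i)\mu^i$ and $\mu_k=\mu_{k-1}P_{w^k}$. Then the function*
$$\varphi\mapsto\inf_{w^1,w^2,\dots}\ \sum_{k\ge1}\mu_{k-1}\cdot c(\cdot,w^k)\tag{3}$$
*is realized. If the data are rational, so is the process, and it can be computed from them.*

PROOF. First take $\Sigma$ as the set of actions. An *attempt* is a stretch of actions up to and including the next $\#$. The hidden state consists of:

- an element $z\in Z$;
- the state of a deterministic automaton for $W$;
- a token, which survives each letter with probability $\kappa$;
- a chain started from the vector $x$ of $f_z$ and moved by its matrices $\kappa T(a)$, with the missing mass sent to a dead state;
- the reader of $(P_w)$, started from $z$;
- a bit holding the current signal.

The random moves of these components are independent.

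Every letter costs 1 if $z\in Z^+$. At the letter $\#$ there is an additional cost, the expected value of $y$ at the new position of the chain, with $y=0$ at the dead state. The attempt *succeeds* if its word is in $W$ and the token has survived. In that case $z$ is replaced by the output of the reader and the signal is 1. At all other times the signal is 0 and $z$ is unchanged.

After each attempt the automaton, token, chain and reader are restarted. The designated state $i$ leads at no cost to the start of an attempt, with $z$ drawn from $\mu^i$.

Fix a policy. The actions and signals depend only on the tokens and on the policy's randomization. Condition on all actions and signals, and let $w^1,w^2,\dots$ be the successful words. Between successes $k-1$ and $k$, a period we call *round $k$*, the conditional law of $z$ is $\mu_{k-1}$. Since $\mu_{k-1}(Z^+)>0$, a round that never ends has infinite conditional expected cost. We may therefore assume that all rounds end almost surely.

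An attempt in round $k$ with word $w\in W$ has conditional expected cost $\kappa^{|w|}\mu_{k-1}\cdot c(\cdot,w)$. Given its word and the preceding actions and signals, it succeeds with probability $\kappa^{|w|}$. Summing over attempts, the expected cost of all attempts with words in $W$ is
$$E\sum_{k\ge1}\mu_{k-1}\cdot c(\cdot,w^k).\tag{4}$$
So the loss is at least (3). Conversely, repeating each $w^k$ of a given sequence until it succeeds has a loss equal to the sum in (3).

Finally, map the binary strings of a suitable fixed length onto $\Sigma$, and keep an unfinished string in the state, at no cost and with signal 0. This leaves two actions and the same minimal loss. □

**4. False computations can be made expensive.** A *counter machine* with $k$ counters is a finite directed graph with a start vertex and an end vertex. Each edge $e$ carries a move $m(e)\in\{-1,0,1\}^k$, a set of counters that it *tests*, and at most one output letter. A *path* is a sequence $e_1\cdots e_N$, $N\ge1$, of consecutive edges from start to end. Put $x(n)=m(e_1)+\dots+m(e_n)$. The path is *true* if $x(n)\ge0$ for all $n$, and $x_r(n)=0$ whenever $e_n$ tests counter $r$. Otherwise it is *false*.

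We introduce registers $L,U,Q$ and $X_r,Y_r$ for $1\le r\le k$. A *block* lists non-negative integer values of these registers in a fixed order, in unary, with one letter for each register. Let $W$ be the set of words
$$w=B(0)\,e_1\,B(1)\,e_2\cdots e_N\,B(N)\,\#$$
satisfying three conditions: $e_1\cdots e_N$ is a path; all registers except $L$ are zero in the block $B(0)$; and $X_r(n)=0$ whenever $e_n$ tests $r$. Here $X_r(n)$ is the value of $X_r$ in the block $B(n)$, and similarly for the other registers. The set $W$ is regular.

The *errors* of $w$ are the integer $Q(N)-L(N)$ and, for $1\le n\le N$ and $1\le r\le k$, the integers
$$\begin{gathered}
L(n)-L(n-1),\qquad U(n)-U(n-1)-1,\\
Q(n)-Q(n-1)-2U(n-1)-1,\\
X_r(n)-X_r(n-1)-m_r(e_n)L(n-1),\\
Y_r(n)-Y_r(n-1)-(1-m_r(e_n))L(n-1).
\end{gathered}$$
The word is *exact* if all its errors vanish. A true path has precisely one exact word. In it
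$$L(n)=N^2,\quad U(n)=n,\quad Q(n)=n^2,\quad X_r(n)=N^2x_r(n),\quad Y_r(n)=N^2(n-x_r(n)).$$
The length of this word depends only on $N$:
$$\ell(N)=N+1+\sum_{n=0}^N\,(N^2+n+n^2+kN^2n).\tag{5}$$
This is a polynomial of degree at most four with non-negative coefficients.

LEMMA 3. *There is a series $G$ with rational data such that, for $w\in W$,*

(a) *$G(w)=1$ if $w$ is exact, and $G(w)\ge2$ otherwise;*

(b) *$G(w)\ge16^N$ if the path of $w$ is false.*

PROOF. Let $K=2^{13}$. For $w\in W$ put
$$G(w)=\prod_\Delta\tfrac12\,(K^\Delta+K^{-\Delta}),$$
where $\Delta$ runs over the errors of $w$.

To see that this is a series, expand the product as a sum over choices of signs. Each error is an affine function of the letter counts in at most two adjacent blocks, and its integer coefficients are determined by the edge between them. On entering a block, an automaton guesses the edge or $\#$ that follows it, and the signs of the errors belonging to that letter. It also remembers the preceding edge and its signs. It can then collect $\prod\frac12K^{\pm\Delta}$ as a product of one weight for each letter. A wrong guess of the following letter gets weight zero. The total weight of the runs is $G(w)$.

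Let $E$ be the sum of the absolute values of the errors. Then $G(w)\ge(K/2)^E=2^{12E}$, and (a) follows.

For (b), put $\lambda=L(N)$. Each $|L(n)-\lambda|$ is at most the total absolute error in $L$, and each $|U(n)-n|$ is at most the total absolute error in $U$. Summing the recursions for $Q$ and $X_r$, and using the error $Q(N)-L(N)$, we obtain
$$|\lambda-N^2|\le2NE,\qquad |X_r(n)-\lambda x_r(n)|\le NE.$$
If the path is false, then for some $n$ and $r$ either $x_r(n)\le-1$, or $x_r(n)\ge1$ and $X_r(n)=0$. In both cases $|X_r(n)-\lambda x_r(n)|\ge\lambda$. Hence $N^2-2NE\le\lambda\le NE$, so $E\ge N/3$ and $G(w)\ge2^{4N}$. □

**5. Transformation of time-varying processes to binary processes.** A *schedule* is a time-varying process without signals. It consists of a finite set $Z_0$, probabilities $\nu^1,\dots,\nu^d$ on $Z_0$, and finite non-empty sets of actions $A_1,A_2,\dots$. An action $a$ is a pair $(P_a,c_a)$ of a stochastic matrix and a non-negative cost vector on $Z_0$, both with dyadic entries. The dependence on $n$ is arbitrary, and the costs need not be bounded in $n$. With $\nu=\sum_i\varphi(i)\nu^i$, put
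$$F_n(\varphi)=\min_{a_j\in A_j}\ \sum_{j=1}^n\nu P_{a_1}\cdots P_{a_{j-1}}c_{a_j},\qquad F_0=0.$$
Let $F(\varphi)$ be the infimum of the corresponding infinite sum.

Let dyadic *fees* $\varepsilon_1,\varepsilon_2,\dots\in[0,1]$ also be given. The schedule and fees are *computable* if the $\nu^i$ are rational and an algorithm produces $A_n$ and $\varepsilon_n$ from $n$. We make two preparations for their transformation.

LEMMA 4. *Over a finite alphabet depending only on $Z_0$ there are series $c_w(z)$, $z\in Z_0$, and a readable family $(R_w)$ on $Z_0$, all with rational data, having the following properties. The empty word gives $c_w=0$ and the identity matrix. Every pair of a dyadic stochastic matrix and a dyadic non-negative vector equals $(R_w,c_w)$ for some word $w$, called a code of the pair.*

PROOF. Take one letter for each $z$ and one further letter. If these occur $j_z$ and $j$ times, put $c_w(z)=j_z2^{-j}$.

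Let $b\ge|Z_0|$ be a power of 2. Take as additional letters all stochastic matrices whose entries are multiples of $1/b$. The reader remembers $z$ and a candidate output, initially $z$. At the first matrix letter $T$ it draws the candidate from $T(z,\cdot)$. At each later one it does so with probability $\frac12$. Thus a later letter $T$ changes $R$ to $(R+T)/2$.

Suppose the entries of $P$ are multiples of $1/(2^jb)$, with $j\ge1$. Round the entries of $2P$ down to multiples of $1/b$. The row sums remain at least 1, so there is a matrix letter $T\le2P$. Then $2P-T$ is stochastic, and its entries are multiples of $1/(2^{j-1}b)$. Induction on $j$ finishes the proof. □

Form an infinite text which, for $n=1,2,\dots$, lists codes of the pairs $(P_a,c_a+\varepsilon_n)$, $a\in A_n$. The codes are separated by commas, and each list ends with a period. The fee is added to every coordinate of $c_a$.

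In the computable case let $\mathcal T$ be a Turing machine that prints this text, and put $\theta=0$. Otherwise, encode the symbols of the text by strings of the digits 1 and 2, all of one length, and let $\theta$ be the number with the resulting expansion in base 4. Then let $\mathcal T$ be a machine that reads the digits of $\theta$ in order and prints the text. In either case $\mathcal T$ reads at most one digit and prints at most one symbol in a step. If it prints the $n$th period at step $h_n$, put $t_n=4^{h_n+2}$.

Take three new letters $\mathsf t,\mathsf u,\mathsf v$. A *message of level* $t\ge1$ is a word
$$\mathsf t^{\,t}\,\mathsf u^{\,t^2}\,\mathsf v^{\,v}\,w',\qquad0\le v\le t^2,$$
with $w'$ as follows. If $t=4^{h+2}$ with $h\ge1$, run $\mathcal T$ for $h$ steps, supplying the base 4 digits of the fractional part of $v/t^2$ in place of those of $\theta$. If step $h$ prints a period, $w'$ is any entry of the list just completed. In all other cases $w'$ is empty.

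Call the message *accurate* if $|t^2\theta-v|<t+5$. For $t=4^{h+2}$ this implies $|\theta-v/t^2|<4^{-h}/8$. If $\theta\ne0$, the fractional part of $4^h\theta$ lies in $[\frac13,\frac23]$, so $v/t^2$ and $\theta$ have the same first $h$ digits. If $\theta=0$, no digits are read. Thus in an accurate message of level $t_n$ the possible $w'$ are precisely the codes in the $n$th list. At every other level, an accurate message has $w'$ empty.

LEMMA 5. *From $\mathcal T$ one can compute a counter machine, an integer $\rho$ and a sequence $N_1<N_2<\cdots$, with $4^t\le N_t$ and $N_{t+1}\le\rho N_t$, having the following properties. The outputs of true paths are exactly the messages. Every true path whose output has level $t$ has length $N_t$.*

PROOF. Given $t$, a nondeterministic Turing machine can generate the messages of level $t$ with $O(\log(t+1))$ cells of work tape and a number of steps polynomial in $t$. Store its tapes as integers in counters, in the standard way [11]. The counters remain polynomially bounded. This gives a counter machine which, started with $t$ in one counter, generates these messages in at most $b^t$ steps. The integer $b\ge4$ can be computed from $\mathcal T$.

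Precede this machine by a part that chooses $t$, and puts $b^t$ into a new counter by $t$ multiplications by $b$. The length of this part depends only on $t$, increases with $t$, and is $O(b^t)$. Let every step of the generating part decrease the new counter by one. At the end, run that counter down to zero and test it. The total length $N_t$ then depends only on $t$ and increases strictly. It lies between $b^t$ and a computable constant times $b^t$. □

THEOREM 1. *Suppose that*
$$F(\varphi)\le F_n(\varphi)+\min(1,\varepsilon_1,\dots,\varepsilon_n)\qquad(n\ge0,\ \varphi\in\Phi_d).\tag{6}$$
*Then, for a constant $\gamma\in(0,2)$, the function $\gamma+\sum_n\varepsilon_n+F$ is realized. If the schedule and fees are computable, it is rationally realized and $\gamma$ is computable.*

PROOF. *The process.* Apply Section 4 to the machine of Lemma 5. For $w\in W$, let $N$ be the length of its path. Let $t,u,v$ be the numbers of letters $\mathsf t,\mathsf u,\mathsf v$ in the output of that path. Let $R_w$ and $c_w$ be given by Lemma 4, applied to the code letters in the output. These definitions also apply to false paths.

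Let $Z=Z_0\times\{0,1\}^2$, with elements $(z,\sigma,\eta)$, and let $Z^+=\{\eta=1\}$. On $W$ put
$$f_{(z,\sigma,\eta)}(w)=c_w(z)+2^{-N}G(w)+\sigma4^u+2^{-t-2}\bigl(2^{u\theta-v}+2^{v-u\theta}\bigr),\tag{7}$$
and put $f=0$ off $W$. These are series, with rational data if $\theta=0$. Choose $\kappa$ for them as in Section 3.

Put $H=4\rho^4$, $\ell_t=\ell(N_t)$ for $t\ge1$, and $\ell_0=\ell_1$. Under $P_w$ the three coordinates are drawn independently: $z$ moves by $R_w$, and
$$\Pr(\sigma=1)=4^{-u-3t-2},\qquad\Pr(\eta=1)=\kappa^{H|w|}.\tag{8}$$
This family is readable. Under $\mu^i$ the coordinates are independent, $z$ has law $\nu^i$, $\Pr(\sigma=1)=4^{-2}$ and $\Pr(\eta=1)=\kappa^{H\ell_0}$. The flag $\eta$ forces rounds to end, and the flag $\sigma$ will prevent levels from being skipped.

By Lemma 2 it remains to evaluate (3). We call its $k$th term the cost of round $k$. The part coming from $c_w(z)$ is the *payment*, and the rest is the *overhead*. Define
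$$g_t=2^{-N_t}+4^{-t}+2^{-t-2}\min_{0\le v\le t^2}\bigl(2^{t^2\theta-v}+2^{v-t^2\theta}\bigr),$$
$$\tau_t=\kappa^{H\ell_{t-1}}\,\ell_t\,\kappa^{-\ell_t},\qquad\gamma=\sum_{t\ge1}(g_t+\tau_t).\tag{9}$$
The minimum is attained at an integer nearest to $t^2\theta$ and is less than 3. So $g_t\le\frac32\,2^{-t}$. By (5), $H\ell_{t-1}\ge4\ell_t$, whence $\tau_t\le4^{-\ell_t}$ and
$$\sum_{t\ge k}\tau_t\le2^{-N_k}.\tag{10}$$
Thus $0<\gamma<2$, and $\gamma$ is computable when $\theta=0$.

*Upper bound.* Take any sequence $a_n\in A_n$. In round $t$ use an exact word whose message has level $t$, has a minimizing $v$, and carries the listed code for $a_n$ if $t=t_n$. At the start of round $t$ we have $\Pr(\sigma=1)=4^{-t(t+1)}$. The overhead is therefore $g_t+\tau_t$. The payments add up to the fees plus the cost of $(a_n)$ in the schedule. Hence (3) is at most $\gamma+\sum\varepsilon_n+F(\varphi)$.

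*Lower bound.* Take any sequence of words with finite total cost. Define the level $\lambda_k$ of round $k$ as the level of its message if its path is true, and as $N$ if its path is false. Put $\lambda_0=0$. After round $k$,
$$\Pr(\sigma=1)\ge4^{-(\lambda_k+1)(\lambda_k+2)}.\tag{11}$$
This is an equality for $k=0$ and for true paths. For false paths it follows from $u+3t\le3N$.

Each round costs at least $2^{-N}$, so the levels are unbounded. The sets of integers
$$I_k=\{t:\ \max_{j<k}\lambda_j<t\le\lambda_k\},$$
some of which may be empty, therefore partition the positive integers.

Call round $k$ a *violation* in each of the following three cases.

1. Its path is false. Then $|I_k|\le N$, and by Lemma 3 its cost is at least $8^N\ge N+4$.
2. Its path is true and $\lambda_k=\lambda_{k-1}+1+j$ with $j\ge1$. Then $|I_k|\le j+1$. By (11), the term $\sigma4^u$ costs at least $4^{(\lambda_{k-1}+1)(2j-1)+j^2}\ge4^{j+1}\ge j+5$.
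3. Its path is true, $\lambda_k\le\lambda_{k-1}+1$, and its message is not accurate. Then $|I_k|\le1$, and the last term of (7) is at least 8.

So a violation costs at least $|I_k|+4$.

A round that is not a violation is an *advance* if $I_k\ne\emptyset$, and a *repetition* otherwise. In an advance, $I_k=\{t\}$ and $\lambda_{k-1}=t-1$, so by (11) the overhead is at least $g_t$. An advance or repetition of level $t_n$ applies an action of $A_n$ and pays the fee $\varepsilon_n$. At any other level it leaves $z$ unchanged and has payment zero.

Put $\beta_t=g_t+\varepsilon_n$ if $t=t_n$, and $\beta_t=g_t$ otherwise. Since $\sum_{t\in I_k}\beta_t\le|I_k|+2$, every round costs at least $\sum_{t\in I_k}\beta_t$, and a violation costs at least 2 more. If there is a violation, the total is therefore at least
$$\sum g_t+\sum\varepsilon_n+2\ \ge\ \gamma+\sum\varepsilon_n+F(\varphi),$$
by (10) and by (6) with $n=0$.

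Suppose now that there is no violation. Then there is exactly one advance at each level, and these occur in increasing order. We bound payments and overheads separately.

If no repetition applies an action, the payments are the fees plus the cost of a sequence $a_n\in A_n$. They total at least $\sum\varepsilon_n+F(\varphi)$. Otherwise consider the first repetition that applies an action. Before it, actions $a_1,\dots,a_n$ have been applied in order, at a cost of at least $F_n(\varphi)$ apart from fees. The repetition has level $t_m$ for some $m\le n$, and pays $\varepsilon_m$. The advances still pay every fee once. By (6) the payments again total at least $\sum\varepsilon_n+F(\varphi)$.

If the word of round $k$ is exact and of level $k$ for every $k$, the overheads total at least $\gamma$. Otherwise let $k$ be the first round for which this fails. Each round $t<k$ has overhead at least $g_t+\tau_t$. Round $k$ is either a repetition of level below $k$, with overhead at least $2^{-N_k}$, or an advance with $G\ge2$, with overhead at least $g_k+2^{-N_k}$. In both cases the overheads total at least
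$$\sum_{t\ge1}g_t+\sum_{t<k}\tau_t+2^{-N_k}\ \ge\ \gamma,$$
by (10). □

REMARK. Fix $Z_0$ and rational $\nu^i$, and let $\theta=0$. The definitions of the messages, of the process and of $\gamma$ make sense for any Turing machine $\mathcal T$ with the given output alphabet, whether or not it prints a legitimate text. The process can be computed from $\mathcal T$. The number $\gamma=\gamma(\mathcal T)$ in (9) always lies in $(0,2)$, and it can be computed from $\mathcal T$ to any precision.

**6. The minimal losses of rational processes.** In this section we use the *trivial schedule*, with $d=1$, one state, one action at each time and zero costs. It satisfies (6) for any fees, so Theorem 1 gives the minimal loss $\gamma+\sum\varepsilon_n$.

THEOREM 2. *A number $c\in[0,\infty]$ is the minimal loss of a rational finite process at a rational initial distribution if and only if it is lower semicomputable. In that case the process can be taken binary, with a known initial state.*

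PROOF. Fix a finite process and an initial distribution. The policies form a compact product of simplices. The $n$-stage loss is continuous on this product and increases with $n$. Hence its minimum $C_n$ increases to $C$: the compact sets of policies with $n$-stage loss at most $\sup_jC_j$ are non-empty and nested, and so have a common point. For rational data, backward induction computes the rational number $C_n$. Thus $C$ is lower semicomputable.

For the converse, the values 0 and $\infty$ need only one state. Let $0<c<\infty$, and choose an integer $m$ with $mc>2$. For any machine $\mathcal T$, the number $mc-\gamma(\mathcal T)$ is positive. By the Remark, we can compute from $\mathcal T$ a non-decreasing sequence of non-negative rationals $y_n$ tending to it.

Let $\varepsilon_n(\mathcal T)$ be the largest multiple of $2^{-n}$ in $[0,1]$ for which the $n$th partial sum is at most $y_n$. Then
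$$\sum_n\varepsilon_n(\mathcal T)=mc-\gamma(\mathcal T).$$
Kleene's recursion theorem [14] states that a program may be given access to its own description. So there is a machine $\mathcal T$ that prints the text of the trivial schedule with the fees $\varepsilon_n(\mathcal T)$. For this machine, Theorem 1 gives the minimal loss $mc$. Divide the costs by $m$. □

For example, the sum of $2^{-j}$ over the indices $j$ of halting machines is the minimal loss of a rational binary process.

THEOREM 3. *Consider rational binary processes with a known initial state.*

(a) *Let $0<\epsilon<\frac12$. No algorithm decides whether $C\le\epsilon$ or $1-\epsilon\le C\le1$, given that one of the two holds.*

(b) *The set of processes with $C<\infty$ is $\Sigma^0_2$-complete.*

PROOF. (a) Choose an integer $B$ with $2/(B+2)\le\epsilon$. Given a machine, let $\varepsilon_n=1$ for the $B$ indices following its halting time, if it halts, and let all other fees be zero. Apply Theorem 1 and divide the costs by $B+2$. The minimal loss is $(\gamma+B)/(B+2)$ if the machine halts, and $\gamma/(B+2)$ if it does not. By the Remark the construction is effective.

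(b) We have $C<\infty$ if and only if some integer bounds all the $C_n$. This is a $\Sigma^0_2$ condition. Whether a recursively enumerable set is finite is a $\Sigma^0_2$-complete problem [14]. Given an enumeration, put $\varepsilon_n=1$ if a new element appears at step $n$, and $\varepsilon_n=0$ otherwise. Then $\gamma+\sum\varepsilon_n$ is finite exactly when the set is. □

REMARK. When $C$ is finite and not computable, no computable sequence tending to zero bounds the error $C-C_n$ of value iteration.

Moreover, in the processes of Theorem 1 every controller with finitely many memory states has infinite loss. For such a controller, the law of the next successful word depends only on the memory state at the start of the round. Either some round fails to end with positive probability, or the bound $c(\cdot,w)\ge2^{-|w|}$ keeps the expected terms of (4) away from zero. By contrast, finite memory is nearly optimal for the long-run average return of every finite process [4].

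**7. Transformation of MDP–II to a binary process.** We now realize whole functions of the initial distribution.

THEOREM 4. *A function $C:\Phi_d\to(0,\infty]$ is realized if and only if it is concave. If it is concave, finite and computable, it is rationally realized.*

PROOF. Freezing the argument $\varphi$ of a policy gives a policy whose loss is linear in the initial distribution and is unchanged at $\varphi$. So a minimal loss is an infimum of linear functions with coefficients in $[0,\infty]$, and is concave.

For the converse, first let $C$ be finite and continuous. By Lemma 1 we may assume $C\ge4$. The decision maker will be made to pay, in instalments, a vector $\alpha$ such that the linear function $\varphi\cdot\alpha$ majorizes $C$.

*Approximate majorants.* For $x\in\mathbb R^d$ put
$$\Gamma(x)=\max_{\varphi\in\Phi_d}\,\bigl(C(\varphi)-\varphi\cdot x\bigr),\qquad\mathcal K=\{\alpha:\Gamma(\alpha)\le0\}.$$
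By concavity and continuity, $C(\varphi)=\inf_{\alpha\in\mathcal K}\varphi\cdot\alpha$. Every $\alpha\in\mathcal K$ has coordinates at least 4.

Let $B>\max C$, and let $\alpha\wedge B$ have the coordinates $\min(\alpha_i,B)$. Given $\alpha\in\mathcal K$ and $\varphi$, let $p$ be the $\varphi$-probability of $\{i:\alpha_i>B\}$. If $p\ge(\max C)/B$, then $\varphi\cdot(\alpha\wedge B)\ge C(\varphi)$. Otherwise let $\varphi'$ be $\varphi$ conditioned on the complementary set. Then
$$\varphi\cdot(\alpha\wedge B)=(1-p)\,\varphi'\cdot\alpha+pB\ge C(\varphi'),\qquad\|\varphi-\varphi'\|_1\le2(\max C)/B.$$
Put $\delta_n=2^{-n-3}$ for $n\ge0$. By uniform continuity there are increasing integers $B_n$ such that $\Gamma(\alpha\wedge B_n)\le\delta_n$ for all $\alpha\in\mathcal K$.

Choose a subset $\mathcal X_n$ of the finite grid $\delta_n\mathbb Z^d\cap[0,B_n]^d$ that contains every grid point with $\Gamma\le2\delta_n$, and only points with $\Gamma\le3\delta_n$. If $C$ is computable, then so are $\Gamma$ and a modulus of continuity of $C$. In that case $B_n$ and $\mathcal X_n$ can be computed from $n$.

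For $\alpha\in\mathcal K$, let $x_n(\alpha)$ be $\alpha\wedge B_n$ rounded down to the $n$th grid. Then $x_n(\alpha)\in\mathcal X_n$, and $x_n(\alpha)$ increases to $\alpha$.

*The schedules.* Let $Z_0=\{1,\dots,d\}\times\{0,1,2\}$, with elements $(i,\xi)$. The coordinate $i$ never changes. Number the points of $\mathcal X_n$ from 1 to $M_n$.

To *record* the $j$th point of $\mathcal X_n$ is to draw $\xi$ afresh with
$$\Pr(\xi=1)=8^{-j},\qquad\Pr(\xi=2)=8^{\,j-M_n-1}.$$
To *claim* the $j'$th point costs $\delta_n8^{j'}$ if $\xi=1$, costs $\delta_n8^{M_n+1-j'}$ if $\xi=2$, and is free if $\xi=0$. After the $j$th point has been recorded, the expected cost of this claim is
$$\delta_n\bigl(8^{j'-j}+8^{j-j'}\bigr).\tag{12}$$
This equals $2\delta_n$ if the claim is correct, and is at least $8\delta_n$ otherwise.

For each $o\in\mathcal X_0$ define a schedule. Under $\nu^i$ the first coordinate is $i$, and $o$ is recorded. The actions in $A_n$ are the pairs $(x,x')\in\mathcal X_{n-1}\times\mathcal X_n$ with $x\le x'$ coordinatewise. Such an action claims $x$, pays the instalment $x'_i-x_i$, and records $x'$. All entries are dyadic. Write $F^o_n$ and $F^o$ for the values of this schedule, and take $\varepsilon_n=2^{-n}$.

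We verify (6). Suppose that $x\in\mathcal X_n$ is the point recorded after $n$ actions, $n\ge0$. Adding $3\delta_n$ to every coordinate of $x$ gives a point $\alpha\in\mathcal K$, and $x\le x_{n+1}(\alpha)$. Continue through $x_{n+1}(\alpha),x_{n+2}(\alpha),\dots$ with correct claims. The remaining cost is
$$3\delta_n+\sum_{m\ge n}2\delta_m=7\delta_n<2^{-n}.$$
This proves (6).

Next we show that
$$C(\varphi)=\min_{o\in\mathcal X_0}\bigl(\varphi\cdot o+F^o(\varphi)-\tfrac12\bigr).\tag{13}$$
Correct claims cost $\sum_{n\ge0}2\delta_n=\frac12$ in all. Starting from $o=x_0(\alpha)$ and following the points $x_n(\alpha)$ shows that the right side is at most $\varphi\cdot\alpha$, for every $\alpha\in\mathcal K$.

Conversely, take any $o$ and any sequence of actions, with recorded points $x_0=o,x_1,\dots$. Suppose the first incorrect claim concerns $x_n$. The first $n$ instalments have expected sum
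$$\varphi\cdot(x_n-o)\ge C(\varphi)-3\delta_n-\varphi\cdot o.\tag{14}$$
By (12) the incorrect claim costs at least $6\delta_n$ more than a correct one, and later instalments are non-negative. So the total cost is at least $C(\varphi)-\varphi\cdot o+\frac12$. If every claim is correct, let $n\to\infty$ in (14) to reach the same bound. This proves (13).

*Removal of the constants.* By Theorem 1, $\gamma_o+1+F^o$ is realized for some $\gamma_o\in(0,2)$. Add the constant $2-\gamma_o$ by Lemma 1. In the computable case this constant is rationally realized by Theorem 2, with $d$ copies of the initial state. Thus $3+F^o$ is realized, and rationally so in the computable case.

Every $o\in\mathcal X_0$ has coordinates at least $4-3\delta_0>\frac72$. We may therefore add the linear function $\varphi\cdot o-\frac72$, whose coefficients are positive and dyadic. By (13), the minimum over $o$ of the resulting functions is $C$. This settles the continuous case, and with it the computable case.

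*General concave functions.* If $C$ is finite at a relative interior point of a face of $\Phi_d$, then concavity and non-negativity make it bounded on that closed face. For each face $\Psi$ of this kind, let $C_\Psi$ be the infimum of the affine majorants of $C$ on $\Psi$. It is concave and upper semicontinuous, is at least $C$ on $\Psi$, and equals $C$ on the relative interior of $\Psi$. A finite concave function on a simplex is lower semicontinuous [13, Theorem 10.2]. So $C_\Psi$ is continuous, and hence realized on $\Psi$.

Make the remaining designated states absorbing, with cost 1 at every stage. This realizes the extension of $C_\Psi$ by $\infty$ off $\Psi$. Every $\varphi$ lies in the relative interior of one face, so $C$ is the minimum of these finitely many functions, and Lemma 1 applies. If there is no such face, then $C\equiv\infty$, which is realized trivially. □

For example, $1-\sum_i\varphi(i)\log\varphi(i)$ is exactly the minimal loss of a rational binary process on $d$ designated states.

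THEOREM 5. *Take any MDP–II in the discounted, the positive bounded or the negative case of* [17]*, and any $d$ of its states. Let $V(\varphi)=\sup_\omega J(\omega)(\varphi)$ for initial distributions $\varphi$ on these states, and let $b$ be a real number with $b>\sup V$. Then there is a binary process in the negative case whose optimal return, on $d$ designated states, is $V-b$.*

*In particular, in the negative case $b$ may be any positive number. It may be zero if the optimal return is strictly negative at each of the $d$ states.*

PROOF. The function $V$ is convex, by the first paragraph of the preceding proof. It is bounded above in each of the three cases, and its supremum is attained at a vertex. Hence $b-V$ is concave with values in $(0,\infty]$, and Theorem 4 applies. □

Three questions are left open. Theorem 4 does not treat concave functions that vanish at a vertex, since our construction needs a positive overhead. For rational data, Theorem 2 characterizes the values at a rational point, while Theorem 4 gives only a sufficient condition for whole functions. Finally, our processes use a signal to announce the end of a round, and we do not know whether the theorems hold with no signal at all.
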